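\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern,indentfirst}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assmp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Mean-variance portfolio selection with jumps and no shorting:\\
A first-order approach for deterministic coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
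\maketitle

\begin{abstract}
We give a short proof of the theorem of Shi and Xu on the efficient portfolio
and efficient frontier in a jump-diffusion market without short selling. As in
their work, the interest rate is zero, the coefficients are bounded and
deterministic, the jump intensity is finite, the covariance is uniformly
nondegenerate, and a positive expected gain is attainable. The first-order
conditions for the minimizers in the coupled Riccati equation show that a
piecewise linear function of the candidate wealth is a martingale. One use of
It\^o's isometry then yields optimality and the frontier. The Riccati equation
is solved through a differential inequality for the smaller of its two
components. The proof needs no dynamic programming, viscosity solutions, local
time, comparison theorem for systems, or Lagrange duality theorem.
\end{abstract}

\section{Introduction.}

The mean-variance (MV) problem of Markowitz \cite{Ma} asks for the least
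variance of terminal wealth at a prescribed mean. Its dynamic versions were
solved by Li and Ng \cite{LN} and Zhou and Li \cite{ZL} through an auxiliary
linear-quadratic (LQ) problem. Li, Zhou and Lim \cite{LZL} and Hu and Zhou
\cite{HZ} added a ban on short selling. Their prices are continuous, so the
optimal wealth never crosses the target of the LQ problem, and two separate
Riccati equations suffice.

A jump can carry the wealth across the target, and this couples the two
equations. Czichowsky and Schweizer \cite{CS} described the coupling in
semimartingale markets, using a closedness theorem and dynamic programming.
For jump diffusions with deterministic coefficients, Shi and Xu \cite{SX}
proved that the coupled ordinary differential equation (ODE) has a unique
positive solution, and expressed the efficient portfolio and frontier through
it. Their proof has four ingredients:
\begin{enumerate}
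\item a uniqueness theorem for viscosity solutions of the
Hamilton--Jacobi--Bellman (HJB) equation, to identify the LQ value;
\item the Meyer--It\^o formula and localization, to show that the feedback
portfolio attains this value;
\item the Lagrange duality theorem, to return to the MV problem;
\item a truncation and a two-dimensional comparison argument, to solve the ODE.
\end{enumerate}
Related work on more general models also relies on such tools. For random
coefficients, Hu, Shi and Xu \cite{HSX} develop comparison theorems for systems
of backward equations, and \cite{SXa} verifies optimality by the Meyer--It\^o
formula and completion of squares. The regime-switching extension \cite{SXb}
keeps the third and fourth ingredients.

We prove the results of \cite[Theorem 3.3, Proposition 4.1 and Theorem 4.3]{SX},
in the setting of that paper, with none of the four. Let $(P_+,P_-)$ solve the
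ODE and let $Y$ be the candidate wealth minus the target. Instead of the
piecewise quadratic value function, we follow the piecewise linear process
\[
Z_t=P_{+,t}Y_t^+-P_{-,t}Y_t^-.
\]
Between jumps $Y$ is an exponential and keeps its sign, so the ordinary product
rule computes $\mathrm{d}Z$. Complementary slackness for the minimization in the
ODE makes $Z$ a martingale. The sign of the gradient in the same minimization
gives $\E[Y_TG_T]\geq0$ for every admissible gain $G$, with equality for the
candidate. Optimality follows by expanding a square, and the mean constraint
follows from $\E Y_T=Z_0$. As for the ODE, the function $p=\min\{P_+,P_-\}$
satisfies a linear inequality $\dot p\leq\theta p$, which keeps both components
away from zero.

Several of the underlying ideas are known. The inequality
$\E[Y_TG_T]\geq0$ is the usual test for a projection onto a convex cone, and $Z$
plays the role of the adjoint process in the sufficient maximum principle of
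Framstad, {\O}ksendal and Sulem \cite{FOS}. Martingales of this type appear in
\v{C}ern\'y and Kallsen \cite{CK} and in \cite{CS} as consequences of
optimality. Closest to our argument is the discrete-time work of Cui, Li and Li
\cite{CLL}. Their Lemma 2.1 turns a piecewise quadratic recursion into a
piecewise linear one, and identity \eqref{linear} below is its continuous-time
counterpart. Their minimum-variance signed supermartingale density corresponds
to $Z_T/Z_0$. Our contribution is to obtain the martingale directly from the ODE
and to let it carry the whole verification. We do not treat random coefficients.

Section \ref{sec:pf} sets up the problem. Section \ref{sec:ric} introduces the
Riccati equation and its first-order conditions. Section \ref{sec:sol} solves
the LQ and MV problems, and Section \ref{sec:ode} proves that the Riccati
equation is solvable.

\section{Problem formulation.}\label{sec:pf}

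Fix a horizon $T>0$ and a filtered probability space
$(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions. It
carries an $n$-dimensional $\mathbb F$-Brownian motion $W$ and an independent
$\mathbb F$-Poisson random measure $N$ on $\R_+\times\cE$ with compensator
$\nu(\mathrm{d}e)\dd t$, where $\nu(\cE)<\infty$. We write $\widetilde N$ for the
compensated measure. The $\ell$ Poisson measures of \cite{SX} are covered by
taking for $\cE$ the disjoint union of their mark spaces. We put
$y^\pm=\max\{\pm y,0\}$, componentwise for vectors.

The market has a money account with zero interest and $m$ risky assets, whose
returns have drift $\mu_t\in\R^m$, volatility $\sigma_t\in\R^{m\times n}$ and
jump sizes $\beta_t(e)\in\R^m$. The following assumption is in force throughout.

\begin{assmp}\label{ass}
The functions $\mu,\sigma,\beta$ are deterministic, Borel and bounded. For some
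$\delta>0$ and all $t\in[0,T]$,
\[
\Sigma_t:=\sigma_t\sigma_t^\top+\int_\cE\beta_t\beta_t^\top\dd\nu\geq\delta I_m.
\]
\end{assmp}

The further condition in \cite{SX} that jump sizes exceed $-1$ will not be
needed. Set
\[
b_t:=\mu_t-\int_\cE\beta_t\dd\nu,\qquad
\theta_t:=\mu_t^\top\Sigma_t^{-1}\mu_t .
\]

Let $\cU$ be the set of predictable $\R^m_+$-valued processes $\pi$ with
$\E\int_0^T|\pi_t|^2\dd t<\infty$. With initial capital $x$, a portfolio
$\pi\in\cU$ produces the wealth $X^\pi=x+G^\pi$, where $G^\pi_0=0$ and
\begin{equation}\label{wealth}
\begin{aligned}
\mathrm{d}G^\pi_t
&=\pi_t^\top\Big(\mu_t\dd t+\sigma_t\dd W_t
  +\int_\cE\beta_t(e)\widetilde N(\mathrm{d}t,\mathrm{d}e)\Big)\\
&=\pi_t^\top\Big(b_t\dd t+\sigma_t\dd W_t
  +\int_\cE\beta_t(e)N(\mathrm{d}t,\mathrm{d}e)\Big).
\end{aligned}
\end{equation}
Given $z\geq x$, the MV problem is
\begin{equation}\label{MV}
\text{minimize }\Var(X^\pi_T)\quad\text{over}\quad
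\Pi_z:=\{\pi\in\cU:\E X^\pi_T=z\}.
\end{equation}

Since $\E G^\pi_T=\E\int_0^T\pi_t^\top\mu_t\dd t$, no level $z>x$ is attainable
unless
\begin{equation}\label{feasible}
\int_0^T|\mu_t^+|^2\dd t>0.
\end{equation}
Conversely, under \eqref{feasible} every $z\geq x$ is attained by a nonnegative
multiple of $\pi=\mu^+$. The hypothesis $\sum_i\int_0^T\mu_{i,t}\dd t>0$ of
\cite{SX} implies \eqref{feasible}.

\section{Riccati equation and first-order conditions.}\label{sec:ric}

As usual, we first consider the LQ problem with a target $d\in\R$:
\begin{equation}\label{LQ}
V(x;d):=\inf_{\pi\in\cU}\E[(X^\pi_T-d)^2].
\end{equation}
For $y\in\R$ and $P=(P_+,P_-)\in(0,\infty)^2$, let
\[
f(y,P):=P_+(y^+)^2+P_-(y^-)^2,\qquad \psi(y,P):=P_+y^+-P_-y^-.
\]
The letter $s$ always denotes a sign, $s=\pm1$, written $\pm$ in subscripts.
The function $f(\cdot,P)$ is $C^1$, and
\begin{equation}\label{euler}
\partial_yf=2\psi,\qquad f=y\psi,\qquad \psi(s,P)=sP_s .
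\end{equation}
Define
\begin{align}
H_s(t,v,P)&:=P_s|\sigma_t^\top v|^2+2sP_s\,v^\top b_t
 +\int_\cE\big[f(s+v^\top\beta_t,P)-P_s\big]\dd\nu,\label{H}\\
H^*_s(t,P)&:=\inf_{v\in\R^m_+}H_s(t,v,P).\notag
\end{align}
These are the functions $H_\pm$ and $H^*_\pm$ of \cite{SX}.\footnote{Up to two
misprints there: a stray square in $H_-$ and a subscript in $H^*_-$. Compare
\cite[Section 4]{SXb}.} The Riccati equation for $P_t=(P_{+,t},P_{-,t})$ is
\begin{equation}\label{Riccati}
\dot P_{s,t}=-H^*_s(t,P_t),\qquad P_{s,T}=1,\qquad P_{s,t}>0,\qquad s=\pm1.
\end{equation}
The coefficients are only measurable, so a solution is an absolutely continuous
function, and the equation holds for almost every $t$, as in \cite{SX}.

\begin{thm}\label{existence}
Under Assumption \ref{ass}, equation \eqref{Riccati} has a unique solution on
$[0,T]$, and
\[
\exp\Big(-\int_t^T\theta_u\dd u\Big)\leq P_{\pm,t}\leq1.
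\]
Each $H_s(t,\cdot,P_t)$ has a unique minimizer $\hat v_{s,t}$ over $\R^m_+$,
which is a bounded Borel function of $t$. If the coefficients are continuous
in $t$, the solution is $C^1$.
\end{thm}

The proof is deterministic and is given in Section \ref{sec:ode}. With this
solution, put $\psi_t:=\psi(\cdot,P_t)$ and introduce the bounded functions
\begin{align*}
\gamma_{s,t}(e)&:=\psi_t\big(s+\hat v_{s,t}^\top\beta_t(e)\big)-\psi_t(s),\\
K_{s,t}&:=sP_{s,t}\mu_t+P_{s,t}\sigma_t\sigma_t^\top\hat v_{s,t}
 +\int_\cE\gamma_{s,t}\beta_t\dd\nu .
\end{align*}
We often omit $t$ from the notation.

\begin{lemma}\label{foc}
For $s=\pm1$ and almost every $t$,
\begin{gather}
K_s\in\R^m_+,\qquad \hat v_s^\top K_s=0,\label{KKT}\\
s\dot P_s+P_s\hat v_s^\top b+\int_\cE\gamma_s\dd\nu=0.\label{linear}
\end{gather}
\end{lemma}

\begin{proof}
Since $\beta$ is bounded and $\nu$ is finite, we may differentiate \eqref{H}
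under the integral. By \eqref{euler},
\[
\tfrac12\nabla_vH_s(t,\hat v_s,P_t)
=P_s\sigma\sigma^\top\hat v_s+sP_sb
 +\int_\cE\psi_t(s+\hat v_s^\top\beta)\beta\dd\nu=K_s .
\]
So \eqref{KKT} is the first-order condition for a minimum over $\R^m_+$.
Multiply the last display by $\hat v_s^\top$, subtract it from \eqref{H} at
$v=\hat v_s$, and use $f=y\psi$:
\[
H_s^*(t,P_t)-\hat v_s^\top K_s
=sP_s\hat v_s^\top b+\int_\cE\big[s\psi_t(s+\hat v_s^\top\beta)-P_s\big]\dd\nu
=s\Big(P_s\hat v_s^\top b+\int_\cE\gamma_s\dd\nu\Big).
\]
The left side is $-\dot P_s$ by \eqref{Riccati} and \eqref{KKT}. This gives
\eqref{linear}.
\end{proof}

\section{Solutions to \eqref{LQ} and \eqref{MV}.}\label{sec:sol}

\subsection{Solution to \eqref{LQ}.}

\begin{prop}\label{verify}
Let Assumption \ref{ass} hold and let $x,d\in\R$. The feedback rule
\begin{equation}\label{feedback}
\pi^*_t=\hat v_{+,t}(X_{t-}-d)^++\hat v_{-,t}(X_{t-}-d)^-
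\end{equation}
determines a unique wealth process $X^*$. The portfolio $\pi^*$ belongs to $\cU$
and is optimal for \eqref{LQ}, and
\begin{equation}\label{moments}
\E X^*_T=d+\psi_0(x-d),\qquad
V(x;d)=P_{+,0}[(x-d)^+]^2+P_{-,0}[(x-d)^-]^2 .
\end{equation}
\end{prop}

\begin{proof}
Under \eqref{feedback}, the wealth equation has coefficients that are Lipschitz
in the state, uniformly in $(t,e)$, and vanish at $d$. Such an equation has a
unique c\`adl\`ag solution $X^*$ (see \cite[Chapter V]{Pr}), and
$\E\sup_{t\leq T}|X^*_t|^2<\infty$ by the inequalities of Doob and Gronwall.
Hence $\pi^*\in\cU$. Put
\[
Y_t:=X^*_t-d,\qquad Z_t:=\psi_t(Y_t).
\]
In the rest of this proof $s=s_t$ is the sign of $Y_{t-}$, taken to be $+1$ when
$Y_{t-}=0$. It is predictable, and
$\pi^*_t=|Y_{t-}|\hat v_s=Y_{t-}\,s\hat v_s$.

\smallskip
\emph{Step 1: $Z$ is a martingale.}
Almost surely $N$ has finitely many jump times in $[0,T]$. Let $\tau$ be one of
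them, or $0$. Until the next one,
$\mathrm{d}Y=Ys\hat v_s^\top(b\dd t+\sigma\dd W)$, so
\[
Y_t=Y_\tau\exp\Big(\int_\tau^t\big(s\hat v_s^\top b
 -\tfrac12|\sigma^\top\hat v_s|^2\big)\dd u
 +\int_\tau^t s\hat v_s^\top\sigma\dd W_u\Big).
\]
Thus $Y$ keeps its sign on this interval, or stays at zero. There
$Z_t=P_{s,t}Y_t$ with $s$ constant in time, and the product rule gives
\[
\mathrm{d}Z_t=|Y_t|\big[(s\dot P_s+P_s\hat v_s^\top b)\dd t
 +P_s\hat v_s^\top\sigma\dd W_t\big].
\]
At an atom $(t,e)$ of $N$, the process $Y$ moves from $|Y_{t-}|s$ to
$|Y_{t-}|(s+\hat v_s^\top\beta_t(e))$. As $\psi_t$ is positively homogeneous and
$P$ is continuous, $Z$ jumps by $|Y_{t-}|\gamma_s(e)$. By \eqref{linear}, the
drift above equals $-|Y_t|\int_\cE\gamma_s\dd\nu$, so it compensates these
jumps exactly:
\begin{equation}\label{dZ}
\mathrm{d}Z_t=|Y_{t-}|\Big[P_s\hat v_s^\top\sigma\dd W_t
 +\int_\cE\gamma_s(e)\widetilde N(\mathrm{d}t,\mathrm{d}e)\Big].
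\end{equation}
Both integrands are bounded by a constant times $|Y_{t-}|$, so $Z$ is a
square-integrable martingale. Since $P_{\pm,T}=1$, we have $Z_T=Y_T$. Therefore
$\E Y_T=Z_0=\psi_0(x-d)$, which is the first formula in \eqref{moments}.

\smallskip
\emph{Step 2: optimality.}
Let $\pi\in\cU$. By the first line of \eqref{wealth}, $G^\pi$ is the sum of
$\int\pi^\top\mu\dd t$ and a square-integrable martingale. We pair $Z_T$ with the
first part by conditioning on $\mathcal F_t$, and with the second by \eqref{dZ}
and It\^o's isometry. Since $Z_t=|Y_{t-}|sP_s$ outside the jump times,
\begin{align*}
\E[Y_TG^\pi_T]
&=\E\int_0^T\pi_t^\top\Big[Z_t\mu
 +|Y_{t-}|\Big(P_s\sigma\sigma^\top\hat v_s+\int_\cE\gamma_s\beta\dd\nu\Big)\Big]\dd t\\
&=\E\int_0^T|Y_{t-}|\,\pi_t^\top K_s\dd t .
\end{align*}
By \eqref{KKT}, this is nonnegative for every $\pi\in\cU$ and zero for
$\pi=\pi^*$. Squaring $X^\pi_T-d=Y_T+(G^\pi_T-G^{\pi^*}_T)$ therefore gives
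\begin{equation}\label{gap}
\E[(X^\pi_T-d)^2]\geq\E[Y_T^2]+\E[(X^\pi_T-X^*_T)^2].
\end{equation}
So $\pi^*$ is optimal, and
\[
V(x;d)=\E\big[Y_T(x-d+G^{\pi^*}_T)\big]=(x-d)\psi_0(x-d),
\]
which is the second formula in \eqref{moments}.
\end{proof}

\subsection{Efficient portfolio and efficient frontier for \eqref{MV}.}

\begin{thm}[{cf.\ \cite[Theorem 4.3]{SX}}]\label{main}
Let Assumption \ref{ass} and \eqref{feasible} hold, and let $P_\pm$ and
$\hat v_\pm$ be as in Theorem \ref{existence}. Then $0<P_{-,0}<1$. For every
$z\geq x$, the feedback portfolio
\[
\pi^*_t=\hat v_{+,t}(X_{t-}-d^*)^++\hat v_{-,t}(X_{t-}-d^*)^-,
\qquad d^*:=\frac{z-xP_{-,0}}{1-P_{-,0}},
\]
belongs to $\Pi_z$ and is optimal for \eqref{MV}. In the plane of standard
deviation and mean, the efficient frontier is the half-line
\[
\Var(X^{\pi^*}_T)=\frac{P_{-,0}}{1-P_{-,0}}(z-x)^2,\qquad z\geq x.
\]
\end{thm}

\begin{proof}
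Write $q:=P_{-,0}>0$. By \eqref{moments}, $q=V(0;1)$. Trying $\pi=\lambda\mu^+$
with $\lambda>0$ small, we get from \eqref{feasible}
\[
q\leq1-2\lambda\int_0^T|\mu^+_t|^2\dd t+\lambda^2\,\E\big[(G^{\mu^+}_T)^2\big]<1 .
\]
The definition of $d^*$ gives
\[
x-d^*=\frac{x-z}{1-q}\leq0,\qquad z-d^*=q(x-d^*).
\]
Apply Proposition \ref{verify} with $d=d^*$. Then $\E X^*_T=d^*+q(x-d^*)=z$, so
$\pi^*\in\Pi_z$. For every $\pi\in\Pi_z$,
\[
\Var(X^\pi_T)=\E[(X^\pi_T-d^*)^2]-(z-d^*)^2
\geq(q-q^2)(x-d^*)^2=\frac{q}{1-q}(z-x)^2,
\]
with equality for $\pi=\pi^*$.
\end{proof}

The next two remarks are not used in any proof.

\begin{remark}
By \eqref{gap}, every $\pi\in\Pi_z$ satisfies
$\Var(X^\pi_T)\geq\Var(X^*_T)+\E[(X^\pi_T-X^*_T)^2]$. In particular, the
efficient terminal wealth is unique.
\end{remark}

\begin{remark}
Started at time $t$, Proposition \ref{verify} shows that
$\varphi(t,y):=f(y,P_t)$ is the least value of $\E[X_T^2]$ from $X_t=y$. This is
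\cite[Proposition 3.4]{SX}. For coefficients continuous in $t$, one also sees
directly that $\varphi$ is a viscosity solution of the HJB equation
$\partial_t\varphi+\inf_{\pi\in\R^m_+}\cL_\pi\varphi=0$, where $\cL_\pi$ is the
generator of \eqref{wealth} for a constant $\pi$. At $y\neq0$ of sign $s$,
\[
\partial_t\varphi+\cL_\pi\varphi
=y^2\big[\dot P_{s,t}+H_s(t,\pi/|y|,P_t)\big],
\]
so the equation holds classically. Now let a smooth $\phi$ touch $\varphi$ at
$(t,0)$, with $t<T$. If $\phi\geq\varphi$, then $\phi$ has a global minimum
there, so $\partial_t\phi+\cL_\pi\phi\geq0$ for all $\pi$. If
$\phi\leq\varphi$, then $\partial_t\phi+\cL_0\phi=\partial_t\phi\leq0$, because
$\varphi(\cdot,0)=0$.
\end{remark}

\section{Proof of Theorem \ref{existence}.}\label{sec:ode}

Fix $t$, $s$ and $P\in(0,\infty)^2$, and let $p:=\min\{P_+,P_-\}$. The function
\[
g(y):=f(y,P)-py^2=(P_+-p)(y^+)^2+(P_--p)(y^-)^2
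\]
is convex and $C^1$, and \eqref{H} can be written as
\begin{align*}
H_s(t,v,P)={}&p\,v^\top\Sigma_tv+2sP_s\,v^\top\mu_t\\
&+(P_s-p)|\sigma_t^\top v|^2
 +\int_\cE\big[g(s+v^\top\beta_t)-g(s)-g'(s)v^\top\beta_t\big]\dd\nu .
\end{align*}
The second line is nonnegative and convex in $v$. So $H_s(t,\cdot,P)$ is
strictly convex and coercive, and has a unique minimizer $\hat v$ over $\R^m_+$.
As $H_s(t,0,P)=0$, we have
$0\geq H^*_s(t,P)\geq p\,\hat v^\top\Sigma_t\hat v+2sP_s\hat v^\top\mu_t$. Hence
\begin{equation}\label{bounds}
|\hat v|\leq\frac{2P_s|\mu_t|}{\delta p},\qquad
0\leq-H^*_s(t,P)\leq\theta_t\frac{P_s^2}{p}.
\end{equation}

For $P$ in a compact subset of $(0,\infty)^2$, the first bound restricts the
infimum to a fixed ball of vectors $v$. On that ball $H_s$ is linear in $P$ with
uniformly bounded coefficients. Thus $H^*_s$ is bounded and Lipschitz in $P$ on
compact sets, uniformly in $t$. It is Borel in $t$, being an infimum over
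rational $v$. For such a right-hand side, the Picard--Lindel\"of theorem in
Carath\'eodory's form \cite[Section I.5]{Ha} gives a unique maximal solution of
\eqref{Riccati} backward from $T$. This solution is defined on all of $[0,T]$
provided it stays in a compact subset of $(0,\infty)^2$.

By \eqref{bounds}, $\dot P_{\pm}\geq0$, so $P_{\pm,t}\leq1$. For the lower bound,
consider the locally absolutely continuous function
$p_t:=\min\{P_{+,t},P_{-,t}\}$. At almost every $t$, it is differentiable and
\eqref{Riccati} holds. At such a $t$, choose $s$ with $P_{s,t}=p_t$. The
nonnegative function $P_s-p$ vanishes at $t$, and so does its derivative. By
\eqref{bounds},
\[
\dot p_t=\dot P_{s,t}=-H^*_s(t,P_t)\leq\theta_tp_t .
\]
Integrating $\dot p/p$ from $t$ to $T$ gives
$p_t\geq\exp(-\int_t^T\theta_u\dd u)$. As $\theta$ is bounded, the solution stays
in a compact subset of $(0,\infty)^2$. It therefore exists on $[0,T]$, and
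$\hat v_\pm$ are bounded by \eqref{bounds}.

For a nonempty compact $C\subset\R^m_+$, we have $\hat v_{s,t}\in C$ exactly
when $\min_{v\in C}H_s(t,v,P_t)=H^*_s(t,P_t)$. Both sides are countable infima of
Borel functions of $t$, so $\hat v_s$ is Borel. Finally, if the coefficients are
continuous in $t$, then $H_s$ is jointly continuous. So is $H^*_s$, which is
locally a minimum over a fixed compact set, and then the solution is $C^1$. \qed

\begin{thebibliography}{99}

\bibitem{CK} A. \v{C}ern\'y and J. Kallsen, On the structure of general
mean-variance hedging strategies, \emph{Ann. Probab.} 35 (2007), 1479--1531.

\bibitem{CLL} X. Cui, D. Li and X. Li, Mean-variance policy for discrete-time
cone-constrained markets: time consistency in efficiency and the
minimum-variance signed supermartingale measure, \emph{Math. Finance} 27 (2017),
471--504. Numbering as in arXiv:1403.0718.

\bibitem{CS} C. Czichowsky and M. Schweizer, Cone-constrained continuous-time
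Markowitz problems, \emph{Ann. Appl. Probab.} 23 (2013), 764--810.

\bibitem{FOS} N. C. Framstad, B. {\O}ksendal and A. Sulem, Sufficient stochastic
maximum principle for the optimal control of jump diffusions and applications to
finance, \emph{J. Optim. Theory Appl.} 121 (2004), 77--98.

\bibitem{Ha} J. K. Hale, \emph{Ordinary Differential Equations}, 2nd ed.,
Krieger, 1980.

\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Comparison theorems for
multidimensional BSDEs with jumps and applications to constrained stochastic
linear-quadratic control, \emph{SIAM J. Control Optim.} 63 (2025), 3475--3500.

\bibitem{HZ} Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random
coefficients, and application to portfolio selection, \emph{SIAM J. Control
Optim.} 44 (2005), 444--466.

\bibitem{LN} D. Li and W.-L. Ng, Optimal dynamic portfolio selection:
multiperiod mean-variance formulation, \emph{Math. Finance} 10 (2000), 387--406.

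\bibitem{LZL} X. Li, X. Y. Zhou and A. E. B. Lim, Dynamic mean-variance
portfolio selection with no-shorting constraints, \emph{SIAM J. Control Optim.}
40 (2002), 1540--1555.

\bibitem{Ma} H. Markowitz, Portfolio selection, \emph{J. Finance} 7 (1952),
77--91.

\bibitem{Pr} P. E. Protter, \emph{Stochastic Integration and Differential
Equations}, 2nd ed., Springer, 2005.

\bibitem{SX} X. Shi and Z. Q. Xu, Mean-variance portfolio selection in
jump-diffusion model under no-shorting constraint: A viscosity solution
approach, arXiv:2406.03709 (2024).

\bibitem{SXa} X. Shi and Z. Q. Xu, Constrained stochastic linear quadratic
control under regime switching with controlled jump size, \emph{Appl. Math.
Optim.} 93 (2026), article 3.

\bibitem{SXb} X. Shi and Z. Q. Xu, Optimal mean-variance portfolio selection
under regime-switching-induced stock price shocks, arXiv:2507.19824 (2025).

\bibitem{ZL} X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio
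selection: a stochastic LQ framework, \emph{Appl. Math. Optim.} 42 (2000),
19--33.

\end{thebibliography}

\end{document}
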